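# A Splitting Proof of the Flegel–Kanzow Theorem on the Guignard Constraint Qualification for Mathematical Programs with Equilibrium Constraints

Claude

*Autonomous unpublished manuscript*

**Abstract.** Flegel and Kanzow proved that a feasible point of a mathematical program with equilibrium constraints (MPEC) satisfies the Guignard constraint qualification if it satisfies the MPEC-Abadie constraint qualification and assumption (A2) of Pang and Fukushima. We give a short proof that uses no dual cones, multipliers or auxiliary nonlinear programs. It shows slightly more: under the same two assumptions, every direction in the linearized cone is the sum of two tangent directions. Their theorem that MPEC-LICQ implies the Guignard constraint qualification follows with one application of the implicit function theorem.

**Key Words.** Mathematical programs with equilibrium constraints, Guignard constraint qualification, tangent cone, strong stationarity

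## 1 Introduction

We study the mathematical program with equilibrium constraints, or MPEC,

$$
\begin{aligned}
\min\quad & f(z)\\
\text{s.t.}\quad & g(z)\le 0,\quad h(z)=0,\\
& G(z)\ge 0,\quad H(z)\ge 0,\quad G(z)^TH(z)=0,
\end{aligned}
\tag{1}
$$

with continuously differentiable data $f:\mathbb R^n\to\mathbb R$, $g:\mathbb R^n\to\mathbb R^m$, $h:\mathbb R^n\to\mathbb R^p$ and $G,H:\mathbb R^n\to\mathbb R^l$.

The tangent cone of (1) is often nonconvex, and then the Abadie constraint qualification fails. The Guignard constraint qualification (GCQ) [5] involves only the closed convex hull of this cone, so it may still hold. Flegel and Kanzow [2, Theorem 4.7] showed that it does hold under the MPEC-Abadie constraint qualification (MPEC-ACQ) together with a condition (A2) of Pang and Fukushima [10]. They also showed, by a separate argument, that it holds under MPEC-LICQ [2, Theorem 4.5].

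Their proof of the first result adapts that of [10, Theorem 1] and works with dual cones. The tangent cone is written as a union of polyhedral cones, one for each partition of the degenerate index set. The union is dualized, Farkas' lemma supplies multipliers for a specially chosen partition, and the signs of these multipliers are established with the help of further partitions. The bipolar theorem then leads back to GCQ. Dual cones are also used for the analogous results on vanishing constraints [6, 9].

Later work treats the question through formulas for regular normal cones; see Gfrerer and Outrata [4] and Mehlitz [8] for conditions of LICQ type. Benko and Gfrerer [1, Corollary 5] obtain such a formula for (1) under a Guignard-type condition and sign conditions on multipliers that relax (A2). We do not reprove that extension.

Our proof stays in the space of directions. A linearized direction can violate complementarity only by increasing both $G_i$ and $H_i$ for some degenerate indices $i$. Assumption (A2) allows one of the two increases to be moved into a second direction without disturbing any other active constraint. Both resulting directions respect complementarity, so both are tangent under MPEC-ACQ.

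The idea of proving GCQ by writing a linearized direction as a sum of two tangent directions is due, in a related setting, to Krulikovski, Ribeiro and Sachine [7, Theorem 3.3]. They treat constraints $x_iy_i=0$ together with linear constraints that are separable in $x$ and $y$, and they split $(u,v)$ as $(u,0)+(0,v)$. This is the closest earlier argument known to us. The observation added here is that (A2) provides such a splitting for coupled nonlinear constraints, once directions are described by their images under the Jacobian of the active constraints.

Sections 2 and 3 recall the definitions and prove the standard facts that we need. The new argument is the proof of Theorem 4.1 in Section 4.

We close this section with the notation. A feasible point $z^*$ of (1) is fixed throughout, and

$$
\begin{aligned}
\mathcal I_g&:=\{i\mid g_i(z^*)=0\}, &
\alpha&:=\{i\mid G_i(z^*)=0<H_i(z^*)\},\\
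\beta&:=\{i\mid G_i(z^*)=0=H_i(z^*)\}, &
\gamma&:=\{i\mid G_i(z^*)>0=H_i(z^*)\}.
\end{aligned}
$$

The active constraints and their Jacobian are denoted by

$$
\Phi(z):=\big(g_{\mathcal I_g}(z),\,h(z),\,G_{\alpha\cup\beta}(z),\,H_{\gamma\cup\beta}(z)\big)\in\mathbb R^q,
\qquad A:=\Phi'(z^*).
$$

Thus $\Phi(z^*)=0$. Vectors in $\mathbb R^q$ are written accordingly as $y=(y^g,y^h,y^G,y^H)$, and $e_i^G$, $e_i^H$ are the unit vectors of the coordinates $y_i^G$, $y_i^H$.

## 2 Tangent and Linearized Cones

The tangent cone $\mathcal T(z^*)$ consists of all limits of quotients $(z^k-z^*)/t_k$, where the $z^k$ are feasible, $z^k\to z^*$ and $t_k\searrow0$. To describe its linearizations, we use the closed cones

$$
\begin{aligned}
\mathcal C&:=\{y\in\mathbb R^q\mid y^g\le0,\ y^h=0,\ y^G_\alpha=0,\ y^H_\gamma=0,\ y^G_\beta\ge0,\ y^H_\beta\ge0\},\\
\mathcal D&:=\{y\in\mathcal C\mid y_i^Gy_i^H=0\ \ \forall i\in\beta\}.
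\end{aligned}
$$

The *linearized cone* and the *MPEC-linearized cone* [2, (5) and (29)] are

$$
\mathcal T^{lin}(z^*)=\{d\mid Ad\in\mathcal C\},\qquad
\mathcal T^{lin}_{\rm MPEC}(z^*)=\{d\mid Ad\in\mathcal D\}.
\tag{2}
$$

The first is the usual linearized cone of (1), viewed as a nonlinear program. Indeed, with $y=Ad$, the constraint $G^TH=0$ linearizes to

$$
\sum_{i\in\alpha}H_i(z^*)\,y_i^G+\sum_{i\in\gamma}G_i(z^*)\,y_i^H=0,
$$

and for $y^G,y^H\ge0$ this means $y^G_\alpha=0$ and $y^H_\gamma=0$.

**Lemma 2.1** *The following hold:*

(i) *A point $z$ sufficiently close to $z^*$ is feasible for (1) if and only if $\Phi(z)\in\mathcal D$.*

(ii) $\mathcal T(z^*)\subseteq\mathcal T^{lin}_{\rm MPEC}(z^*)\subseteq\mathcal T^{lin}(z^*)$.

**Proof.** (i) Near $z^*$ we have $g_i(z)<0$ for $i\notin\mathcal I_g$, as well as $H_\alpha(z)>0$ and $G_\gamma(z)>0$. Given these inequalities, the constraints of (1) reduce to $\Phi(z)\in\mathcal D$.

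(ii) Let $(z^k-z^*)/t_k\to d$ as in the definition of $\mathcal T(z^*)$. By (i), $\Phi(z^k)/t_k\in\mathcal D$ for large $k$. These vectors converge to $Ad$, so $Ad\in\mathcal D$. The second inclusion follows from $\mathcal D\subseteq\mathcal C$. $\square$

**Definition 2.2** *MPEC-ACQ holds at $z^*$ if $\mathcal T(z^*)=\mathcal T^{lin}_{\rm MPEC}(z^*)$. MPEC-LICQ holds at $z^*$ if the rows of $A$ are linearly independent.*

## 3 Guignard Constraint Qualification

We use the same definition as [2, Definition 3.1].

**Definition 3.1** *GCQ holds at $z^*$ if $\overline{\operatorname{conv}\mathcal T(z^*)}=\mathcal T^{lin}(z^*)$.*

Since $\mathcal T^{lin}(z^*)$ is a closed convex cone containing $\mathcal T(z^*)$, we always have

$$
\mathcal T(z^*)+\mathcal T(z^*)\ \subseteq\ \overline{\operatorname{conv}\mathcal T(z^*)}\ \subseteq\ \mathcal T^{lin}(z^*).
\tag{3}
$$

The first inclusion holds because $d+d'$ is the midpoint of $2d$ and $2d'$. To prove GCQ, it is therefore enough to write each linearized direction as a sum of two tangent directions.

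## 4 Sufficient Conditions for Guignard CQ

We first recall assumption (A2) in the form given in [2]. Let

$$
\begin{aligned}
\beta^G&:=\{i\in\beta\mid \nabla G_i(z^*)^Td>0\ \text{ for some } d\in\mathcal T^{lin}(z^*)\},\\
\beta^H&:=\{i\in\beta\mid \nabla H_i(z^*)^Td>0\ \text{ for some } d\in\mathcal T^{lin}(z^*)\}.
\end{aligned}
$$

**(A2)** The set $\beta^G\cap\beta^H$ has a partition $(\beta_1^{GH},\beta_2^{GH})$ such that

- for each $i\in\beta_1^{GH}$, some vector $d$ satisfies $\nabla G_i(z^*)^Td>0$ and is orthogonal to all other rows of $A$;
- for each $i\in\beta_2^{GH}$, some vector $d$ satisfies $\nabla H_i(z^*)^Td>0$ and is orthogonal to all other rows of $A$.

These conditions say that $Ad$ is a positive multiple of $e_i^G$ or of $e_i^H$, respectively. Hence (A2) is the statement that

$$
\text{for each } i\in\beta^G\cap\beta^H,\ \text{ the range of } A \text{ contains } e_i^G \text{ or } e_i^H.
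\tag{4}
$$

We can now prove the main theorem, which contains [2, Theorem 4.7].

**Theorem 4.1** *Let $z^*$ be a feasible point of (1) that satisfies (A2). Then*

$$
\mathcal T^{lin}(z^*)=\mathcal T^{lin}_{\rm MPEC}(z^*)+\mathcal T^{lin}_{\rm MPEC}(z^*).
\tag{5}
$$

*If $z^*$ also satisfies MPEC-ACQ, then $\mathcal T^{lin}(z^*)=\mathcal T(z^*)+\mathcal T(z^*)$ and GCQ holds at $z^*$.*

**Proof.** Let $d\in\mathcal T^{lin}(z^*)$ and put $y:=Ad\in\mathcal C$. Every index $i\in\beta$ with $y_i^G>0$ and $y_i^H>0$ belongs to $\beta^G\cap\beta^H$. For each such index, use (4) to mark exactly one of these two coordinates, choosing one whose unit vector lies in the range of $A$. Let $u$ agree with $y$ in the marked coordinates and be zero elsewhere. Then $u=Aw$ for some $w\in\mathbb R^n$.

Both $u$ and $y-u$ arise from $y$ by setting coordinates to zero, so both lie in $\mathcal C$. Each pair $(y_i^G,y_i^H)$ with $i\in\beta$ either contains a zero already or has one entry sent to $u$ and the other to $y-u$. Hence both vectors lie in $\mathcal D$. By (2),

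$$
d=w+(d-w)\qquad\text{with}\qquad w,\ d-w\in\mathcal T^{lin}_{\rm MPEC}(z^*).
$$

This proves "$\subseteq$" in (5), and "$\supseteq$" holds because $\mathcal T^{lin}(z^*)$ is a convex cone containing $\mathcal T^{lin}_{\rm MPEC}(z^*)$. Under MPEC-ACQ, (5) makes both inclusions in (3) equalities. $\square$

Next we deduce [2, Theorem 4.5]. The only additional ingredient is the known implication from MPEC-LICQ to MPEC-ACQ, which we prove by the classical implicit function argument.

**Corollary 4.2** *If a feasible point $z^*$ of (1) satisfies MPEC-LICQ, then $\mathcal T^{lin}(z^*)=\mathcal T(z^*)+\mathcal T(z^*)$ and GCQ holds at $z^*$.*

**Proof.** The matrix $A$ is surjective, so (4) holds. By Theorem 4.1 and Lemma 2.1 (ii), it remains to show that every $d$ with $Ad\in\mathcal D$ is tangent. Choose a matrix $R$ with $AR=I$ and set

$$
F(t,v):=\Phi(z^*+td+Rv)-tAd .
$$

At $(t,v)=(0,0)$ we have $F=0$, $\partial_vF=I$ and $\partial_tF=0$. The implicit function theorem gives a differentiable function $v(\cdot)$ near $0$ with $F(t,v(t))=0$ and $v(0)=v'(0)=0$. The curve $z(t):=z^*+td+Rv(t)$ then satisfies $\Phi(z(t))=tAd\in\mathcal D$ for small $t\ge0$, so it is feasible for small $t\ge 0$ by Lemma 2.1 (i). Since $z(0)=z^*$ and $z'(0)=d$, we obtain $d\in\mathcal T(z^*)$. $\square$

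Strong stationarity follows in the usual way; compare [2, Theorem 4.2]. This is the only point at which we use duality, in the form of Farkas' lemma: if $c^Td\ge0$ for all solutions of a finite system $a_i^Td\ge0$, $b_j^Td=0$, then $c=\sum_i\lambda_ia_i+\sum_j\mu_jb_j$ for some $\mu$ and some $\lambda\ge0$.

**Corollary 4.3** *Let $z^*$ be B-stationary, that is, $\nabla f(z^*)^Td\ge0$ for all $d\in\mathcal T(z^*)$. If GCQ holds at $z^*$, in particular under MPEC-LICQ or under MPEC-ACQ and (A2), then $z^*$ is strongly stationary: there is a $\lambda\in\mathbb R^q$ with*

$$
\nabla f(z^*)=A^T(-\lambda^g,-\lambda^h,\lambda^G,\lambda^H),\qquad \lambda^g\ge0,\quad\lambda^G_\beta\ge0,\quad\lambda^H_\beta\ge0 .
$$

**Proof.** The inequality $\nabla f(z^*)^Td\ge0$ extends from $\mathcal T(z^*)$ to its closed convex hull, which is $\mathcal T^{lin}(z^*)$. Apply Farkas' lemma to the system $Ad\in\mathcal C$. $\square$

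**Remark.** Two known variants follow from Theorem 4.1 at once.

First, *partial MPEC-LICQ* requires that $A^Tu=0$ imply $u^G_\beta=u^H_\beta=0$. Since the range of $A$ is $(\ker A^T)^\perp$, this gives (4). So MPEC-ACQ and partial MPEC-LICQ imply GCQ, as stated in the last remark of [2].

Second, (5) does not depend on MPEC-ACQ. Under (A2), GCQ is therefore equivalent to the condition that $\mathcal T(z^*)$ and $\mathcal T^{lin}_{\rm MPEC}(z^*)$ have the same closed convex hull. This is the primal form of MPEC-GCQ [3]; compare [1, Corollary 5].

Assumption (A2) cannot be omitted from Theorem 4.1, as the following constraints of Scheel and Scholtes [11] show.

**Example 4.4** In $\mathbb R^3$, let $G(z)=z_1$, $H(z)=z_2$, $g(z)=(z_3-4z_1,\,z_3-4z_2)$ and $z^*=0$. The feasible set is a closed cone that coincides with both $\mathcal T(0)$ and $\mathcal T^{lin}_{\rm MPEC}(0)$, so MPEC-ACQ holds. Every feasible point satisfies $z_3\le4\min\{z_1,z_2\}=0$, whereas $(1,1,4)\in\mathcal T^{lin}(0)$. Hence GCQ fails.

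**Remark.** A remark following Theorem 4.5 in the preprint version of [2] asserts that the MPEC version of the strict Mangasarian–Fromovitz constraint qualification also implies GCQ. We do not recover this assertion, and Example 4.4 contradicts it. For $f(z)=z_1+z_2$, the origin is a minimizer with multipliers $\lambda^g=0$ and $\lambda^G=\lambda^H=1$. The gradients of $G$ and $H$ are linearly independent, and $d=(0,0,-1)$ is orthogonal to both and strictly decreases both components of $g$. So the strict condition holds although GCQ fails. The explanation is that the strict condition depends on $f$ through the multipliers. The numbered theorems of [2] are not affected.

## 5 Conclusion

Under (A2), every linearized direction of an MPEC splits into two directions that satisfy the linearized complementarity conditions. Under MPEC-ACQ these two directions are tangent, and GCQ follows from its definition. This one splitting proves both sufficient conditions of Flegel and Kanzow. It also shows that, under either condition, the closed convex hull in GCQ can be replaced by sums of two tangent vectors.
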